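# The Trade-off between Batches and Episodes in Tabular Reinforcement Learning via Coarse Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many episodes are needed to find an $\epsilon$-optimal policy in a tabular MDP with $S$ states, $A$ actions and horizon $H$ when the data must be collected in $B$ batches. We give an algorithm, COAX, that works for every $B\ge2$. Its first $B-1$ batches use constant-factor estimates of visitation probabilities to construct a sampling policy. Its last batch samples from that policy and plans pessimistically. COAX uses
$$\tilde O\left(\frac{H^3SA}{\epsilon^2}+\frac{BH^5\,SA^{1+(H-1)/B}}{\epsilon}\right)$$
episodes, with no further lower-order terms. We prove a lower bound of $\Omega(SA/\epsilon^2+SA^{\lceil H/B\rceil}/\epsilon)$. Up to powers of $H$ and logarithms, the two bounds agree whenever $B$ divides $H-1$, and they are always within a factor of $A$. A polynomial-time variant uses $\lceil H\log_2A\rceil+1$ batches and $\tilde O(H^3SA/\epsilon^2+H^5SA/\epsilon)$ episodes.

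## 1 Introduction

In many uses of reinforcement learning (RL), episodes can be run in parallel but deploying a new policy is slow. The learner then collects data in a few batches and fixes the policies of each batch before seeing any of its outcomes. This paper concerns the number of episodes that such a restriction costs.

The two extremes are understood. With unlimited adaptivity, the optimal number of episodes is $\tilde\Theta(H^3SA/\epsilon^2)$ (Domingues et al., 2021; Zhang et al., 2024). With one batch, it grows as $A^H/\epsilon^2$ (Xiao et al., 2022).

Much less is known in between. Roughly $A^{H/B}$ episodes are necessary with $B$ batches (Zhang et al., 2022; Barnea et al., 2026), and polynomially many suffice once $B$ is of order $H$. Two questions remain. How does the exponential factor combine with $S$ and $\epsilon$ when $1<B<H$? And can the number of episodes be linear in $S$ at every accuracy when the number of batches does not grow with $S$? All previous bounds of this kind that we know contain a term at least quadratic in $S$.

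Our starting point is an idea that Chen, Pacchiano and Paschalidis (2025) developed for multiple-policy evaluation. To choose a nearly optimal sampling distribution, one needs visitation probabilities only up to a constant factor. Such *coarse* estimates cost $1/\epsilon$ episodes rather than $1/\epsilon^2$. This suggests an algorithm with two phases:

1. Spend $B-1$ batches on coarse estimation, improving the sampling policy after each one.
2. Spend the last batch sampling from the resulting policy, and plan offline.

The obstacle is that coarse estimates for all policies, as computed by the MARCH algorithm of Chen et al., require a superlinear number of episodes in $S$. We show that logarithmically many policies per batch are enough. We generate them by a multiplicative update, and we follow each only while its likelihood ratio against the deployed policy stays small. Apart from a set of histories that every policy rarely produces, each history then either ends at a well-covered state-action pair or becomes much more likely in the next batch. The second outcome cannot recur often, because the uniform policy already gives every action sequence probability at least $A^{-H}$.

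Our contributions are as follows.

- We give COAX (*Cover-Or-Amplify eXploration*), whose sample complexity is linear in $S$ for every $B\ge2$. The exponential factor multiplies $1/\epsilon$ only (Theorem 4.8).
- We prove a lower bound that is joint in $S$, $A$, $\epsilon$ and $B$ (Theorem 4.10). Corollary 4.11 states when the two bounds match.
- We show that $\lceil H\log_2A\rceil$ multiplicative updates produce a nearly optimal covering policy, whatever the number of states. This gives a polynomial-time algorithm (Theorem 4.9).
- We extend both upper bounds to reward-free exploration (Section 5.2).

## 2 Related Work

The closest work is Zhang et al. (2022). They obtain regret with leading term $\tilde O(\sqrt{H^3SAK})$ over $K$ episodes using $O(H+\log\log K)$ batches, and they show that $\Omega(H/\log_AK)$ batches are necessary. They also design a covering policy from constant-factor visitation estimates. Their estimates come from an entrywise model of the transitions, and their lower-order terms are high-degree polynomials in $S$ and $A$.

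For reward-free exploration, Qiao et al. (2022) use $2H$ batches and Barnea et al. (2026) use $H$. The latter also prove a lower bound of $\Omega(A^{H/B}/B)$ episodes per batch at constant accuracy. Huang et al. (2022) study the number of deployments in linear MDPs.

Without a batch constraint, Li, Yan, Chen and Fan (2024) combine a covering distribution with pessimistic planning, and Ridel and Cohen (2026) reduce their lower-order term. Amortila et al. (2024) study a related objective under the name $L_1$-coverage.

Several of our tools are borrowed. Coarse estimation, and its propagation through the layers with relative error $1/H$, follow Chen et al. (2025). Similar optimistic recursions appear in Ménard et al. (2021). The update $\pi\leftarrow\pi Q/V$ is the EM update for RL (Dayan and Hinton, 1997; Štrupl et al., 2022), a relative of the multiplicative algorithm for optimal design (Silvey et al., 1978). Our Lemma 4.4 extends to MDPs the averaging argument that Cohen et al. (2019) used for the John ellipsoid. Two-fold subsampling and Bernstein-type pessimism are from Li, Shi, Chen, Chi and Wei (2024). Our lower bound uses combination locks, as do the earlier ones.

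## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The notation $\tilde O(F)$ hides powers of $\log(F/\delta)$ and no additive terms. When $F$ is exponential in $H$, these logarithms amount to further powers of $H$. For a budget of $N$ episodes and failure probability $\delta$, put
$$\iota=\ln(20NHSA/\delta),\qquad \delta_0=8HSAe^{-\iota}\le\delta/N .$$

**Reinforcement learning framework.** The MDP has $S$ states, $A\ge2$ actions and horizon $H$. An episode begins at $s_1\sim\nu$. Taking $a_h$ in $s_h$ yields a reward and next state $(r_h,s_{h+1})\sim P_h(\cdot\mid s_h,a_h)$ with $r_h\in[0,1]$. Both $\nu$ and $P$ are unknown.

We use histories $x_h=(s_1,a_1,\dots,s_h)$ and $y_h=(x_h,a_h)$, with $y_0$ empty. For a function $U$ of histories, let
$$PU(y_h)=\sum_{s'}P_h(s'\mid s_h,a_h)\,U(y_h,s').$$
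A policy specifies distributions $\pi(\cdot\mid x_h)$. It is Markov if these depend only on $(h,s_h)$. Its visitation distribution is $d_h^\pi(s,a)=\mathbb P_\pi(s_h=s,a_h=a)$, and its expected total reward is $V^\pi$. The optimum $V^*$ is attained by a deterministic Markov policy.

The *weight* of a history is $w^\pi(y_h)=\prod_{j\le h}\pi(a_j\mid x_j)$. We have $\mathbb P_\pi(y_h)=w^\pi(y_h)q(y_h)$, where $q$ does not depend on $\pi$. A convex combination of weight functions is again the weight function of a policy, which we call the mixture. A policy has *full support* if all its weights are positive.

**Batched learning problem setup.** A $B$-batch algorithm with budget $N$ proceeds as follows. Before each batch it chooses a number of episodes and a policy for each of them, using only earlier batches and its own randomness. It runs at most $N$ episodes in total and outputs a policy $\hat\pi$.

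For $\epsilon\in(0,H]$, let $N_B(\epsilon,\delta)$ be the least budget for which some such algorithm has $\mathbb P(V^*-V^{\hat\pi}\le\epsilon)\ge1-\delta$ on every MDP. Our algorithms fix their batch sizes in advance.

## 4 Main Results and Algorithm

We build COAX in three steps: evaluating one policy coarsely, using one batch to improve a sampling policy, and combining the batches. The proofs are in the appendices.

### 4.1 Coarse estimation of truncated visitations

All coarse estimates below rest on the following form of Lemma 4.2 of Chen et al. (2025).

**Lemma 4.1.** Let $\bar X$ be the average of $m$ i.i.d. variables in $[0,\Gamma]$ with mean $p$. For $\theta\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$,
$$|\bar X-p|\le\theta p+\frac{2\Gamma z}{\theta m}.$$

We also need transition samples that are independent across steps. The procedure SPLIT takes $2n$ episodes of a policy $\pi$. It counts the visits $n_h(s,a)$ in the first $n$ episodes and sets
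$$m_h(s,a)=\max\{0,\lfloor n_h(s,a)/3-6\iota\rfloor\}.$$
From the other $n$ episodes it retains the first $m_h(s,a)$ outcomes observed at $(h,s,a)$, padding arbitrarily if there are too few.

**Lemma 4.2.** The output of SPLIT can be coupled with an ideal sample which, given the counts, consists of $m_h(s,a)$ draws from each $P_h(\cdot\mid s,a)$, all independent. With probability at least $1-\delta_0/2$, the two samples coincide and
$$\max\{m_h(s,a),\iota\}\ge n\,d_h^\pi(s,a)/60\qquad\text{for all }h,s,a. \tag{1}$$

Suppose the data come from a full-support policy $\pi$ and we wish to evaluate another policy $\pi'$. Fix $R\ge1$ and define
$$u(y)=\frac{w^{\pi'}(y)}{w^\pi(y)},\qquad I(y_h)=\mathbb 1\{u(y_j)\le R\text{ for all }j\le h\},\qquad I(y_0)=1.$$
The *truncated visitation* of $\pi'$ is
$$f_h(s,a)=\mathbb E_{\pi'}\big[I(y_h)\mathbb 1\{s_h=s,a_h=a\}\big]=\mathbb E_{\pi}\big[u(y_h)I(y_h)\mathbb 1\{s_h=s,a_h=a\}\big]. \tag{2}$$
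In particular, $f_h\le R\,d_h^\pi$. Algorithm 1 estimates $f$, rewards the pairs where $f$ is small, and evaluates that reward optimistically.

> **Algorithm 1: TRACE (TRuncated And Coarse Evaluation)**
>
> **Input:** policies $\pi,\pi'$, parameters $R\ge 1$ and $z\ge\iota$, and $3n$ episodes of $\pi$.
>
> 1. Set $\beta=8H^2z$ and $\gamma=120\beta R/n$.
> 2. Let $\hat f$ be the empirical version of the last expression in (2), computed from the first $n$ episodes. Set $c_h(s,a)=\gamma/(\hat f_h(s,a)+\gamma)$.
> 3. Apply SPLIT to the other $2n$ episodes. Let $\hat P$ be the empirical transition law of the retained samples.
> 4. Set $U(x_{H+1})=0$. For $h=H,\dots,1$, set
> $$W(y_h)=I(y_h)\Big[c_h(s_h,a_h)+\min\Big\{H-h,\ \big(1+\tfrac1H\big)\hat PU(y_h)+\frac{\beta}{m_h(s_h,a_h)}\Big\}\Big]$$
> and $U(x_h)=\sum_a\pi'(a\mid x_h)W(x_h,a)$. If $m_h(s_h,a_h)=0$, the minimum is $H-h$.
>
> **Output:** $W$ and $U$.

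**Lemma 4.3.** Suppose either that $z=H\iota$, or that $z=\iota$ and $\pi'=\pi$ is Markov. With probability at least $1-\delta_0$:

(a) $\dfrac{2\gamma}{3(f_h+\gamma)}\le c_h\le\dfrac{2\gamma}{f_h+\gamma}$ at every $(h,s,a)$;

(b) $W(y_h)\ge c_h(s_h,a_h)+PU(y_h)$ whenever $I(y_h)=1$;

(c) $\mathbb E_{x_1\sim\nu}U(x_1)\le23\gamma HSA$.

The resolution $\gamma$ depends on $S$ only through $\iota$. This is why the final bound is linear in $S$.

### 4.2 Improving the sampling policy

Given nonnegative $W^i$ and $U^i(x)=\sum_a\pi^i(a\mid x)W^i(x,a)$, we update
$$\pi^{i+1}(a\mid x)=\pi^i(a\mid x)\,\frac{W^i(x,a)}{U^i(x)}, \tag{3}$$
leaving the policy unchanged where $U^i(x)=0$. The next lemma is deterministic. It says that if each iterate collects little of its own reward, then no policy collects much of the geometric mean of these rewards.

**Lemma 4.4.** Let $\pi^1$ have full support, and let $\pi^2,\dots,\pi^{T+1}$ follow (3), with $U^i(x_{H+1})=0$. Let $c_h^i$ be positive functions. Let $\mathcal G$ be a set of histories, closed under taking prefixes, such that every $y_h\in\mathcal G$ satisfies
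$$W^i(y_h)\ge c_h^i(s_h,a_h)+PU^i(y_h)\ \text{ for all }i\in[T],\qquad w^{\pi^{T+1}}(y_h)\le2^Tw^{\pi^1}(y_h).$$
Then, for every policy $\sigma$,
$$\mathbb E_\sigma\sum_{h=1}^H\mathbb 1\{y_h\in\mathcal G\}\Big(\prod_{i=1}^Tc_h^i(s_h,a_h)\Big)^{1/T}\le2\max_{i\in[T]}\mathbb E_{x_1\sim\nu}U^i(x_1).$$

Algorithm 2 performs $T$ such updates on the data of a single batch.

> **Algorithm 2: AMPLIFY**
>
> **Input:** a full-support policy $\pi$, a factor $\rho\ge2$, and $3nT$ episodes of $\pi$.
>
> 1. Set $R=2(T+1)\rho$ and $\pi^1=\pi$.
> 2. For $i\in[T]$, run TRACE on $(\pi,\pi^i)$ with $z=H\iota$ and $3n$ unused episodes. Obtain $\pi^{i+1}$ by (3).
> 3. For $i\in[T+1]$, let $I^i$ be the truncation indicator of $\pi^i$. Let $\tilde\pi^i$ act at $x_h$ as $\pi^i$ if $I^i(y_{h-1})=1$, and as $\pi$ otherwise.
>
> **Output:** the mixture $\pi^+$ with $w^{\pi^+}=\frac12w^\pi+\frac1{2(T+1)}\sum_{i=1}^{T+1}w^{\tilde\pi^i}$.

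Call a history $y$ *amplified* if $w^{\pi^+}(y)>\rho\,w^\pi(y)$.

**Proposition 4.5.** Suppose $R\le2^T$, and let $\gamma=960H^3\iota R/n$. With probability at least $1-T\delta_0$, every policy $\sigma$ satisfies
$$\mathbb E_\sigma\sum_{h=1}^H\frac{\mathbb 1\{y_h\text{ is not amplified}\}}{d_h^{\pi^+}(s_h,a_h)+\gamma}\le276\,HSA .$$

### 4.3 The final sampling distribution and offline planning

A larger $\rho$ makes faster progress but gives a worse resolution $\gamma$. No single value suits both the likely and the unlikely parts of an MDP, so COAX runs all dyadic values in parallel.

> **Algorithm 3: COAX**
>
> **Input:** budget $N$, number of batches $B\ge2$, confidence $\delta$.
>
> 1. Set $L=\lceil\log_2N\rceil$, $T=3L$ and $n=\lfloor N/(6BLT)\rfloor$. Let $\pi_{j,1}$ be the uniform policy for each $j\in[L]$.
> 2. In batch $b=1,\dots,B-1$, run $3nT$ episodes of each $\pi_{j,b}$. Obtain $\pi_{j,b+1}$ by AMPLIFY with $\rho=2^j$.
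> 3. In batch $B$, run $2\lfloor N/4\rfloor$ episodes of the mixture whose visitation distribution is
> $$\mu=\frac1{2L}\sum_{j=1}^L\Big(d^{\pi_{j,B}}+\frac1{B-1}\sum_{b=2}^Bd^{\pi_{j,b}}\Big).$$
>
> **Output:** the policy given by (5) below, with $\zeta=\iota$.

With few batches, $\mu$ cannot cover the whole MDP well. We control instead how often a policy visits poorly covered pairs. Say that $\mu$ has *tail $(\alpha,\eta,\lambda)$* if, for every deterministic Markov policy $\sigma$ and every $t\ge1$,
$$\sum_{h=1}^H\mathbb P_\sigma\big(N\mu_h(s_h,a_h)\le t\big)\le\alpha t+\eta\,t^\lambda. \tag{4}$$

**Proposition 4.6.** Suppose $N\ge72B\iota^2$. With probability at least $1-(B-1)LT\delta_0$, the distribution $\mu$ in COAX has tail $(\alpha,\eta,1/B)$, where
$$\alpha=\frac{C\iota^3HSA}{N},\qquad\eta=\frac{C\iota^6BH^4SA^{1+(H-1)/B}}{N}.$$

The planner applies SPLIT to the last batch and works backward from $\hat V_{H+1}=0$. At $(h,s,a)$, let $Y_1,\dots,Y_m$ be the values of $r+\hat V_{h+1}(s')$ on the $m=m_h(s,a)$ retained samples, and let $\bar Y$ be their average. Let $\hat v$ be the average of $(Y_{2k-1}-Y_{2k})^2/2$ over $k\le\lfloor m/2\rfloor$. For a parameter $\zeta\ge\iota$, set
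$$\hat Q_h(s,a)=\max\{0,\bar Y-\mathrm{pen}\},\qquad \mathrm{pen}=2\sqrt{\frac{\hat v\zeta}{m}}+\frac{11H\zeta}{m}, \tag{5}$$
with $\hat Q_h(s,a)=0$ if $m<2$. Put $\hat V_h(s)=\max_a\hat Q_h(s,a)$, and let $\hat\pi$ be greedy for $\hat Q$.

**Lemma 4.7.** Suppose $N\ge4$ and $\mu$ has tail $(\alpha,\eta,\lambda)$ with $0\le\lambda\le1/2$. With probability at least $1-\delta_0$,
$$V^*-V^{\hat\pi}\le C\iota^2H\big(\sqrt{\alpha\zeta}+\alpha\zeta+\eta\zeta^\lambda\big).$$

The error at a pair with $t$ samples decays as $t^{-1/2}$. This offsets the growth $t^{1/B}$ in (4) as soon as $B\ge2$, so $\eta$ enters the bound without a square root.

### 4.4 Main results

**Theorem 4.8.** For every $B\ge2$, with probability at least $1-\delta$, COAX returns a policy with
$$V^*-V^{\hat\pi}\le C\iota^9\left(\sqrt{\frac{H^3SA}{N}}+\frac{BH^5SA^{1+(H-1)/B}}{N}\right).$$
Consequently,
$$N_B(\epsilon,\delta)=\tilde O\left(\frac{H^3SA}{\epsilon^2}+\frac{BH^5SA^{1+(H-1)/B}}{\epsilon}\right).$$

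COAX works with histories, so its running time is exponential in $H$. With about $H\log_2A$ batches we can spend one batch on each update, and truncation becomes unnecessary.

*Markov COAX* sets $T=\lceil H\log_2A\rceil$ and $n=\lfloor N/(6T)\rfloor$, and starts from the uniform policy $\pi^1$. In batch $i\in[T]$ it runs $3n$ episodes of $\pi^i$, calls TRACE with $\pi=\pi'=\pi^i$, $R=1$ and $z=\iota$, and applies (3). In the last batch it runs $2\lfloor N/4\rfloor$ episodes of the uniform mixture of $\pi^1,\dots,\pi^T$. It then plans by (5) with $\zeta=\iota$.

**Theorem 4.9.** Markov COAX uses $\lceil H\log_2A\rceil+1$ batches. With budget
$$N=\tilde O\left(\frac{H^3SA}{\epsilon^2}+\frac{H^5SA}{\epsilon}\right),$$
it returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Apart from running the episodes, it performs $O(NH+H^2SA\log A)$ arithmetic operations.

The first term in both theorems matches the lower bound of Domingues et al. (2021) for fully adaptive algorithms. The next result accounts for the second term.

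**Theorem 4.10.** Let $S\ge2$, $\epsilon\le1/32$ and $\delta\le1/8$. For every $B\ge1$,
$$N_B(\epsilon,\delta)\ge c\left(\frac{SA}{\epsilon^2}+\frac{SA^{\lceil H/B\rceil}}{\epsilon}\right).$$
If $B$ divides $H$, then also $N_B(\epsilon,\delta)\ge c\,SA^{H/B}\min\{\sqrt A,1/\epsilon\}/\epsilon$. Moreover, $N_1(\epsilon,\delta)\ge c\,SA^H/\epsilon^2$.

**Corollary 4.11.** Under the assumptions of Theorem 4.10, let $B\ge2$ and
$$F=\frac{SA}{\epsilon^2}+\frac{SA^{1+(H-1)/B}}{\epsilon}.$$
Then $cF/A^{1-1/B}\le N_B(\epsilon,\delta)\le\tilde O(H^6F)$. The lower bound improves to $cF$ in each of these cases:

- $B$ divides $H-1$;
- $B=2$ and $\epsilon\le1/\sqrt A$;
- $B\ge H\log_2A$.

In particular, if $A$ is at most polynomial in $H$, then $F$ is the sample complexity for every $B\ge2$, up to powers of $H$ and logarithms.

## 5 Discussions

### 5.1 Comparison with existing results

The table omits logarithms. Rows marked RF solve the harder reward-free problem, for which a factor $S^2$ is necessary.

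| Result | Batches | Total episodes | Polynomial time |
|---|---|---|---|
| Zhang et al. (2022), converted from regret | $O(H+\log\log N)$ | $H^3SA/\epsilon^2$ plus terms including $S^{11/2}A^{9/2}H^{17/2}/\epsilon$ | yes |
| Qiao et al. (2022), RF | $2H$ | $H^5S^2A/\epsilon^2$ | no |
| Barnea et al. (2026), RF | $H$ | $H^7S^6A/\epsilon^2$ | yes |
| Theorem 4.8 | any $B\ge2$ | $H^3SA/\epsilon^2+BH^5SA^{1+(H-1)/B}/\epsilon$ | no |
| Theorem 4.9 | $\lceil H\log_2A\rceil+1$ | $H^3SA/\epsilon^2+H^5SA/\epsilon$ | yes |
| Corollary 5.1, RF | $\lceil H\log_2A\rceil+1$ | $H^3S^2A/\epsilon^2+H^5SA/\epsilon$ | yes |

Theorem 4.9 attains the fully adaptive rate whenever $\epsilon\le H^{-2}$, a condition that involves neither $S$ nor $A$.

It also applies to concurrent RL. With $M$ agents, a batch of $N_b$ episodes takes $\lceil N_b/M\rceil$ rounds. For $\epsilon\le H^{-2}$, Markov COAX therefore finishes in $\tilde O(H+H^3SA/(M\epsilon^2))$ rounds. The corresponding bound of Zhang, Zhou and Ji (2020) has $H^2SA$ in place of the additive $H$.

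### 5.2 Reward-free exploration

Neither algorithm looks at rewards while exploring. Suppose that a deterministic reward $r_h(s,a)\in[0,1]$ is revealed only afterwards, and run the planner with $\zeta=\iota+S\ln(N+1)$.

**Corollary 5.1.** With probability at least $1-\delta$, the planner is $\epsilon$-optimal for all such rewards simultaneously, using
$$\tilde O\left(\frac{H^3S^2A}{\epsilon^2}+\frac{BH^5S^{1+1/B}A^{1+(H-1)/B}}{\epsilon}\right)$$
episodes of COAX, or $\tilde O(H^3S^2A/\epsilon^2+H^5SA/\epsilon)$ episodes of Markov COAX.

The first term is the optimal sequential rate (Ménard et al., 2021; Ridel and Cohen, 2026). Barnea et al. (2026) ask whether their larger powers of $S$ and $H$ are an unavoidable cost of parallel exploration. Corollary 5.1 shows that, in the $1/\epsilon^2$ term, they are not.

## 6 Conclusion and Future Work

Limiting a learner to $B\ge2$ batches adds a cost of about $SA^{H/B}/\epsilon$ episodes to the usual sample complexity, up to a factor of $A$, powers of $H$ and logarithms. Coarse estimation explains the dependence on $1/\epsilon$. Truncated multiplicative updates give the linear dependence on $S$.

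Three matters remain open. We have not determined the power of $H$ in the second term. Outside the cases listed in Corollary 4.11, a gap of up to $A^{1-1/B}$ remains. Finally, we do not know whether the bound of Theorem 4.8 can be attained for every $B$ in time polynomial in $N$.

## A Proofs of the upper bounds in Section 4

### A.1 Proof of Lemma 4.1

Let $v$ be the variance of one variable. Bernstein's inequality gives, with probability at least $1-2e^{-z}$,
$$|\bar X-p|\le\sqrt{\frac{2vz}{m}}+\frac{2\Gamma z}{3m}. \tag{6}$$
Now use $v\le\Gamma p$ and $\sqrt{2\Gamma pz/m}\le\theta p+\Gamma z/(2\theta m)$. ∎

### A.2 Proof of Lemma 4.2

For each $(h,s,a)$, draw an infinite list of independent samples from $P_h(\cdot\mid s,a)$. Take the lists independent of one another and of the first $n$ episodes. Generate the other $n$ episodes by reading the next entry of the relevant list at each visit. The ideal sample consists of the first $m_h(s,a)$ entries of each list, and it has the stated law.

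Fix $(h,s,a)$, and write $d=d_h^\pi(s,a)$ and $m=m_h(s,a)$. By Lemma 4.1 with $\theta=1/2$, the visit counts of both halves lie in $[nd/2-4\iota,\ 3nd/2+4\iota]$, except with probability $4e^{-\iota}$. On this event,
$$n_h(s,a)/3-6\iota\le nd/2-4\iota,$$
so the second half contains at least $m$ visits. Also $m\ge nd/6-9\iota$, which gives $\max\{m,\iota\}\ge(m+9\iota)/10\ge nd/60$. A union bound over $(h,s,a)$ completes the proof. ∎

### A.3 Proof of Lemma 4.3

The variables averaged in $\hat f_h(s,a)$ lie in $[0,R]$. By Lemma 4.1, except with probability $\delta_0/4$,
$$|\hat f-f|\le f/2+4R\iota/n\le(f+\gamma)/2$$
at every $(h,s,a)$. Hence $(f+\gamma)/2\le\hat f+\gamma\le3(f+\gamma)/2$, which proves (a).

By Lemma 4.2, at a cost of $\delta_0/2$ in probability, we may analyze the recursion on the ideal sample and assume (1). Since $c_h\le1$, we have $0\le U(x_h)\le H-h+1$.

Fix a history $y_h$ with $m=m_h(s_h,a_h)\ge1$. The function $s'\mapsto U(y_h,s')$ is determined by $\hat f$, the counts, and the samples at steps after $h$. Conditionally on these, the samples at step $h$ are i.i.d. Lemma 4.1 with $\theta=1/(H+1)$ gives, except with probability $2e^{-z}$,
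$$|\hat PU(y_h)-PU(y_h)|\le\frac{PU(y_h)}{H+1}+\frac{4H^2z}{m}.$$
Multiplying by $1+1/H\le2$ yields
$$PU(y_h)\le\Big(1+\frac1H\Big)\hat PU(y_h)+\frac\beta m\le\Big(1+\frac2H\Big)PU(y_h)+\frac{2\beta}m. \tag{7}$$

If $z=H\iota$, a union bound over at most $H(SA)^H$ histories costs $2H(SAe^{-\iota})^H\le\delta_0/4$. If $\pi'=\pi$ is Markov, then $I\equiv1$ and $U(x_h)$ depends only on $(h,s_h)$. There are then at most $HSA$ distinct events, and $z=\iota$ costs $\delta_0/4$. In both cases the total failure probability is at most $\delta_0$.

The first inequality of (7), together with $PU(y_h)\le H-h$, proves (b).

For (c), let $e_h(s,a)=\min\{H,2\beta/m_h(s,a)\}$. The second inequality of (7) gives
$$W(y_h)\le I(y_h)\,(c_h+e_h)(s_h,a_h)+(1+2/H)\,PU(y_h).$$
This also holds when $m=0$. Take expectations under $\pi'$, unroll, and use $(1+2/H)^H\le7.4$:
$$\mathbb E\,U(x_1)\le7.4\sum_{h,s,a}f_h(s,a)\big(c_h(s,a)+e_h(s,a)\big).$$
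By (a), $f_hc_h\le2\gamma$. Since $H\le2\beta/\iota$, inequality (1) gives
$$e_h\le\frac{2\beta}{\max\{m_h,\iota\}}\le\frac{120\beta}{n\,d_h^\pi}.$$
As $f_h\le Rd_h^\pi$, it follows that $f_he_h\le120\beta R/n=\gamma$. Thus $\mathbb E\,U(x_1)\le7.4\cdot3\gamma HSA\le23\gamma HSA$. ∎

### A.4 Proof of Lemma 4.4

In this proof a bar denotes the geometric mean over $i\in[T]$.

If $(x,a)\in\mathcal G$, then $W^i(x,a)>0$ for all $i$. By induction on $i$, all of $\pi^i(a\mid x)$ and $U^i(x)$ are positive. Multiplying the updates (3) gives
$$\left(\frac{\pi^{T+1}(a\mid x)}{\pi^1(a\mid x)}\right)^{1/T}=\frac{\bar W(x,a)}{\bar U(x)}. \tag{8}$$

Set $\theta(y_0)=1$. For $h\ge1$, define
$$\theta(y_h)=\big(w^{\pi^1}(y_h)/w^{\pi^{T+1}}(y_h)\big)^{1/T}\quad\text{if }y_h\in\mathcal G,$$
and $\theta(y_h)=0$ otherwise. By assumption, $\theta\ge1/2$ on $\mathcal G$.

The geometric mean is concave, positively homogeneous and nondecreasing on $[0,\infty)^T$. It is therefore superadditive, and Jensen's inequality gives $\bar W\ge\bar c_h+P\bar U$ on $\mathcal G$. For $y_h\in\mathcal G$, identity (8) and closure under prefixes imply
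$$\theta(y_{h-1})\bar U(x_h)=\theta(y_h)\bar W(y_h)\ge\theta(y_h)\big(\bar c_h(s_h,a_h)+P\bar U(y_h)\big).$$
The inequality between the outer terms also holds for $y_h\notin\mathcal G$, where the right side is zero. Taking expectations under $\sigma$,
$$\mathbb E_\sigma[\theta(y_{h-1})\bar U(x_h)]\ge\mathbb E_\sigma[\theta(y_h)\bar c_h(s_h,a_h)]+\mathbb E_\sigma[\theta(y_h)\bar U(x_{h+1})].$$
Summing over $h$ gives
$$\frac12\,\mathbb E_\sigma\sum_h\mathbb 1\{y_h\in\mathcal G\}\,\bar c_h(s_h,a_h)\le\mathbb E\,\bar U(x_1)\le\frac1T\sum_{i=1}^T\mathbb E\,U^i(x_1).\qquad∎$$

### A.5 Proof of Proposition 4.5

The policy $\pi^i$ is independent of the episodes used to evaluate it. Hence Lemma 4.3 holds for all $T$ calls with probability at least $1-T\delta_0$.

Let $\mathcal G=\{y:I^i(y)=1\text{ for all }i\in[T+1]\}$. This set is closed under prefixes. It meets the conditions of Lemma 4.4, by Lemma 4.3(b) and $R\le2^T$.

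If $I^i(y)=0$, then $\tilde\pi^i$ switched to $\pi$ just after its likelihood ratio first exceeded $R$. The ratio is constant from then on, so $w^{\tilde\pi^i}(y)>Rw^\pi(y)$. It follows that $w^{\pi^+}(y)>\rho w^\pi(y)$. Thus every history that is not amplified belongs to $\mathcal G$.

If $I^i(y)=1$, then $w^{\tilde\pi^i}(y)=w^{\pi^i}(y)$. So $d^{\tilde\pi^i}\ge f^i$, where $f^i$ is the truncated visitation of $\pi^i$, and $d^{\pi^+}\ge\frac1{4T}\sum_{i\le T}f^i$. By Lemma 4.3(a) and the AM–GM inequality,
$$\Big(\prod_{i=1}^Tc_h^i\Big)^{1/T}\ge\frac{2\gamma}{3\big(\frac1T\sum_if_h^i+\gamma\big)}\ge\frac{\gamma}{6(d_h^{\pi^+}+\gamma)}.$$
Lemma 4.4 and Lemma 4.3(c) now give the bound $6\cdot2\cdot23\,HSA=276\,HSA$. ∎

### A.6 Proof of Proposition 4.6

We have $2\le L\le2\iota$. The assumption on $N$ gives $n\ge1$, and hence $n\ge N/(12BLT)$. Also $R\le2(3L+1)2^L\le2^T$ in every call to AMPLIFY. Condition on the event that Proposition 4.5 holds for all $(B-1)L$ calls.

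Fix $\sigma$ and $t\ge1$, and put $g=(tA^{H-1})^{1/B}\ge1$. The second term in (4) equals $C\iota^6BH^4SAg/N$. If $g>N/2$, this is at least $H$ and there is nothing to prove. Otherwise choose $j\in[L]$ so that $\rho=2^j\in[2g,4g)$, and write $\pi_b=\pi_{j,b}$. The resolution for this $j$ is
$$\gamma=\frac{960H^3\iota\cdot2(T+1)\rho}{n}\le\frac{C\iota^4BH^3g}{N}. \tag{9}$$

Call $y_h$ *rare* if $N\mu_h(s_h,a_h)\le t$. By the definition of $\mu$, a rare history satisfies
$$d_h^{\pi_B}(s_h,a_h)\le\frac{2Lt}N,\qquad\sum_{b=2}^Bd_h^{\pi_b}(s_h,a_h)\le(B-1)\frac{2Lt}N. \tag{10}$$
Let $k(y)$ be the number of $b\in[B-1]$ for which $y$ is not amplified in passing from $\pi_b$ to $\pi_{b+1}$. We divide the rare histories into two groups.

**Rare histories with $k(y)\ge(B-1)/(L+1)$.** By Cauchy–Schwarz and (10),
$$\sum_{b=1}^{B-1}\frac{\mathbb 1\{y_h\text{ is not amplified at }b\}}{d_h^{\pi_{b+1}}(s_h,a_h)+\gamma}\ge\frac{k(y_h)^2}{(B-1)(2Lt/N+\gamma)}\ge\frac{B-1}{(L+1)^2(2Lt/N+\gamma)}.$$
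By Proposition 4.5, the left side, summed over $h$, has expectation at most $276(B-1)HSA$ under $\sigma$. So this group contributes at most
$$276(L+1)^2HSA\,(2Lt/N+\gamma) \tag{11}$$
to the left side of (4).

**Rare histories with $k(y)<(B-1)/(L+1)$.** The weight of $y$ starts at $A^{-H}$ or more. Each amplification multiplies it by at least $\rho$, and each other update multiplies it by at least $1/2$. Since $2\rho\le2^{L+1}$,
$$w^{\pi_B}(y)\ge A^{-H}\rho^{B-1}(2\rho)^{-k(y)}\ge A^{-H}(\rho/2)^{B-1}\ge A^{-H}g^{B-1}.$$
Therefore $\mathbb P_\sigma(y)\le q(y)\le A^Hg^{1-B}\,\mathbb P_{\pi_B}(y)$. As $\sigma$ is deterministic and Markov, it visits at most $HS$ triples $(h,s,a)$. By (10), this group contributes at most
$$A^Hg^{1-B}\cdot HS\cdot\frac{2Lt}N=\frac{2L\,HSA\,g}{N}. \tag{12}$$

Add (11) and (12), and substitute (9) and $g=t^{1/B}A^{(H-1)/B}$. ∎

### A.7 Proof of Lemma 4.7

As before, we work with the ideal sample and assume (1), at a cost of $\delta_0/2$. Here $\lfloor N/4\rfloor\ge N/8$, so (1) gives $\max\{m,\iota\}\ge N\mu_h(s,a)/480$. By induction, $0\le\hat V_h\le H-h+1$.

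**Confidence bounds.** Let $\bar Q_h(s,a)$ and $v_h(s,a)$ be the mean and variance of $r+\hat V_{h+1}(s')$ under $P_h(\cdot\mid s,a)$. Given the counts, $\hat V_{h+1}$ is independent of the samples at step $h$.

Let $m\ge2$, so that $\lfloor m/2\rfloor\ge m/3$. By (6) and Lemma 4.1, except with total probability $\delta_0/2$ over all $(h,s,a)$,
$$|\bar Y-\bar Q|\le\sqrt{\frac{2v\zeta}m}+\frac{2H\zeta}{3m},\qquad|\hat v-v|\le\frac v2+\frac{6H^2\zeta}m. \tag{13}$$
The second inequality gives $v\le2\hat v+12H^2\zeta/m$. Hence $|\bar Y-\bar Q|\le2\sqrt{\hat v\zeta/m}+6H\zeta/m$, and
$$|\bar Y-\bar Q|\le\mathrm{pen}\le C\Big(\sqrt{\frac{v\zeta}m}+\frac{H\zeta}m\Big). \tag{14}$$
The rest of the proof is deterministic and uses only (1) and (14).

Put $\xi_h=\bar Q_h-\hat Q_h$ and $\tau_h=\max\{1,N\mu_h/\zeta\}$. Then $0\le\xi_h\le H$, and $\xi_h\le2\,\mathrm{pen}$ when $m\ge2$. If $m\ge\zeta$, then $\zeta/m\le480/\tau_h$. If $m<\zeta$, then $\tau_h\le480$. In both cases,
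$$0\le\xi_h\le C\big(\sqrt{v_h/\tau_h}+H/\tau_h\big). \tag{15}$$

**Suboptimality and total variance.** Since $\xi\ge0$, backward induction shows that $\hat V_h$ is at most the value function of $\hat\pi$. Let $\sigma$ be an optimal deterministic Markov policy, and define
$$\Xi=\mathbb E_\sigma\sum_h\xi_h(s_h,a_h),\qquad\Sigma=\mathbb E_\sigma\sum_hv_h(s_h,a_h),\qquad\psi_h=\hat V_h(s_h)-\bar Q_h(s_h,a_h).$$
We have $\psi_h\ge-\xi_h$, and telescoping gives $\mathbb E_\sigma\sum_h\psi_h=\mathbb E\,\hat V_1(s_1)-V^*\le0$. Consequently,
$$V^*-V^{\hat\pi}\le V^*-\mathbb E\,\hat V_1(s_1)\le\Xi,\qquad\mathbb E_\sigma\sum_h\max\{\psi_h,0\}\le\Xi .$$
Next, $(r+\hat V_{h+1})^2\le\hat V_{h+1}^2+2H$ and $\hat V_h^2-\bar Q_h^2\le2H\max\{\psi_h,0\}$. Thus
$$v_h(s_h,a_h)\le\mathbb E[\hat V_{h+1}(s_{h+1})^2\mid s_h,a_h]-\hat V_h(s_h)^2+2H+2H\max\{\psi_h,0\}.$$
Summing over $h$ and taking expectations yields
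$$\Sigma\le2H^2+2H\Xi. \tag{16}$$

**Summing over scales.** Put $\alpha'=\alpha\zeta$ and $\eta'=\eta\zeta^\lambda$. For $0\le k\le\log_2N$, let $E_{h,k}$ be the event $2^k\le\tau_h(s_h,a_h)<2^{k+1}$. By (4) and $\lambda\le1/2$,
$$p_k:=\sum_h\mathbb P_\sigma(E_{h,k})\le2^{k+1}\alpha'+2^{(k+1)/2}\eta'. \tag{17}$$
By Cauchy–Schwarz and $v_h\le H^2$,
$$D_k:=\sum_h\mathbb E_\sigma\big[\mathbb 1_{E_{h,k}}\sqrt{v_h}\big]\le\min\big\{\sqrt{p_k\Sigma},\ Hp_k\big\}.$$
If the first term in (17) is the larger, then $2^{-k/2}D_k\le2\sqrt{\alpha'\Sigma}$. Otherwise $2^{-k/2}D_k\le3H\eta'$. In either case, $2^{-k}p_k\le2(\alpha'+\eta')$. There are at most $3\iota$ values of $k$, so (15) gives
$$\Xi\le C\iota\big(\sqrt{\alpha'\Sigma}+H\alpha'+H\eta'\big).$$
Substitute (16), and use $C\iota\sqrt{\alpha'H\Xi}\le\Xi/2+C^2\iota^2H\alpha'/2$. This gives $\Xi\le C\iota^2H(\sqrt{\alpha'}+\alpha'+\eta')$. ∎

### A.8 Proof of Theorem 4.8

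If $N<72B\iota^2$, the claimed bound exceeds $H$ and any output will do. Otherwise COAX runs at most $(B-1)\cdot3nTL+N/2\le N$ episodes.

Apply Proposition 4.6, and then Lemma 4.7 conditionally on the first $B-1$ batches, with $\lambda=1/B$ and $\zeta=\iota$. The total failure probability is at most $((B-1)LT+1)\delta_0\le N\delta_0\le\delta$. Substituting $\alpha$ and $\eta$ gives the error bound, and solving for $N$ gives the bound on $N_B$. ∎

### A.9 Proof of Theorem 4.9

The stated budget allows us to assume $N\ge6T$, so $n\ge N/(12T)$. In every call to TRACE we have $I\equiv1$ and $f^i=d^{\pi^i}$. The function $W^i$ is positive and depends only on $(h,s,a)$. By induction, every $\pi^i$ is Markov and has full support. Lemma 4.3 therefore applies, with $\gamma=960H^2\iota/n$.

Every history satisfies $w^{\pi^{T+1}}\le1\le2^Tw^{\pi^1}$. So Lemma 4.4 applies with $\mathcal G$ equal to the set of all histories. Let $\mu=\frac1T\sum_id^{\pi^i}$. Lemma 4.3(a), Lemma 4.3(c) and the AM–GM inequality give, for every $\sigma$,
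$$\mathbb E_\sigma\sum_h\frac1{\mu_h(s_h,a_h)+\gamma}\le69\,HSA.$$
By Markov's inequality, $\mu$ has tail $(\alpha,\eta,0)$ with $\alpha=69HSA/N$ and $\eta=69HSA\gamma\le C\iota^2H^4SA/N$.

Lemma 4.7 bounds the error by $C\iota^4\big(\sqrt{H^3SA/N}+H^5SA/N\big)$. The failure probability is at most $(T+1)\delta_0\le\delta$. Each call to TRACE takes $O(nH+HSA)$ operations, and planning takes $O(NH+HSA)$. ∎

## B Proof of the lower bound

### B.1 The hard instances

Fix $p\in[32\epsilon,1]$, and set $\Delta=8\epsilon/p\le1/4$ and $K=S-1$. The states are $0,1,\dots,K$. State $0$ is absorbing and gives no reward. The initial state is each $j\in[K]$ with probability $p/K$, and is $0$ otherwise.

Each $j\in[K]$ has a key $\kappa_j\in[A]^H$. At a step $h<H$ in state $j$, the action $\kappa_{j,h}$ stays in $j$, every other action leads to $0$, and the reward is zero. At step $H$ in state $j$, the reward is Bernoulli$(1/2+\Delta)$ for the action $\kappa_{j,H}$ and Bernoulli$(1/2)$ for the others.

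Let $\phi_j$ be the probability that $\hat\pi$, started at $j$, plays the whole key. Then
$$V^*-V^{\hat\pi}\ge8\epsilon Z,\qquad Z=\frac1K\sum_{j=1}^K(1-\phi_j)\in[0,1].$$
Draw all letters of all keys independently and uniformly. Suppose $\mathbb E\phi_j\le3/4$ for every $j$. Then $\mathbb EZ\ge1/4$, so $\mathbb P(Z>1/8)\ge1/7>\delta$, and the algorithm fails on some instance.

We use one elementary fact. Fix a policy and the first $i$ letters of $\kappa_j$, and let the next $k$ letters be uniform. Then the policy, started at $j$, plays the first $i+k$ letters with probability at most $A^{-k}$. Indeed, the weights of the $A^k$ corresponding histories sum to at most one.

**Lemma B.1.** Let $\ell\ge0$ be an integer with $D:=H-(B-1)\ell\ge1$. If
$$N\le\frac K{128p}\min\Big\{A^{\ell+1},\frac{A^D}{\Delta^2}\Big\},$$
then every $B$-batch algorithm with budget $N$ has $\mathbb E\phi_j\le3/4$ for every $j$.

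*Proof.* Extend the algorithm arbitrarily, within its budget, to transcripts that no MDP can produce. Fix $j$, and let $\mathbb P$ be the joint law of the keys, the transcript and the output. We compare it with two modified experiments.

Under $\mathbb P'$, in each batch $b\le B-1$, every action taken in state $j$ at step $b\ell+1$ is treated as a wrong letter. Batch $B$ is unchanged. Under $\mathbb Q$, the same modifications are made, and in addition all final rewards in state $j$ during batch $B$ are Bernoulli$(1/2)$. In both experiments, the size $N_b$ and the policies of batch $b$ depend on $\kappa_j$ only through its first $(b-1)\ell$ letters.

Couple $\mathbb P$ and $\mathbb P'$ so that they agree until an episode of some batch $b\le B-1$ starts at $j$ and plays the first $b\ell+1$ letters. By the fact above,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\sum_{b<B}\mathbb E'[N_b]\,\frac pK\,A^{-(\ell+1)}\le\frac1{128}.$$

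The experiments $\mathbb Q$ and $\mathbb P'$ differ only in the rewards of episodes of batch $B$ that start at $j$ and play the whole key. The expected number of these is at most $NpA^{-D}/K$. The KL divergence from Bernoulli$(1/2)$ to Bernoulli$(1/2+\Delta)$ is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb Q,\mathbb P')\le\sqrt{\frac{2Np\Delta^2}{KA^D}}\le\frac18.$$

Under $\mathbb Q$, the letter $\kappa_{j,H}$ is independent of the output and of all other letters, so $\mathbb E_{\mathbb Q}\phi_j\le1/A\le1/2$. Hence $\mathbb E\phi_j\le1/2+1/8+1/128\le3/4$. ∎

### B.2 Proof of Theorem 4.10

Write $p=32\epsilon\omega$ with $\omega\in[1,1/(32\epsilon)]$, so that $\Delta=1/(4\omega)$. Lemma B.1 gives
$$N_B(\epsilon,\delta)\ge\frac{cS}{\epsilon}\min\Big\{\frac{A^{\ell+1}}\omega,\ A^D\omega\Big\}.$$
Let $k=\lceil H/B\rceil$. We make three choices of parameters.

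- Take $\ell=k-1$ and $\omega=1$. Since $H\ge B(k-1)+1$, we have $D\ge k$. This gives $cSA^k/\epsilon$.
- If $H=Bk$, take $\ell=k$, so that $D=k$, and $\omega=\min\{\sqrt A,1/(32\epsilon)\}$. This gives $cSA^k\omega/\epsilon$.
- If $B=1$, then $D=H$ for every $\ell$. Take $\ell$ large and $\omega=1/(32\epsilon)$. This gives $cSA^H/\epsilon^2$.

It remains to prove the bound $cSA/\epsilon^2$. Take $p=1$. Let $\mathbb Q$ keep the true transitions but make all final rewards in state $j$ Bernoulli$(1/2)$, in every batch. Under $\mathbb Q$, the letter $\kappa_{j,H}$ is independent of everything else. So $\mathbb E_{\mathbb Q}\phi_j\le1/2$, and the expected number of episodes that start at $j$ and play the whole key is at most $N/(KA)$. If $N\le KA/(128\Delta^2)$, the same KL calculation gives $\mathrm{TV}(\mathbb Q,\mathbb P)\le1/8$, and hence $\mathbb E\phi_j\le3/4$. ∎

### B.3 Proof of Corollary 4.11

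The quantity $N_B$ is nonincreasing in $B$. The upper bound follows from Theorem 4.8 when $B\le\lceil H\log_2A\rceil$, and from Theorem 4.9 otherwise.

For the lower bound, note that $\lceil H/B\rceil=\lfloor1+(H-1)/B\rfloor$. The two exponents therefore differ by at most $1-1/B$, and they coincide when $B$ divides $H-1$. This also covers $B=2$ with $H$ odd. If $B=2$, $H$ is even and $\epsilon\le1/\sqrt A$, the second bound of Theorem 4.10 is $cSA^{(H+1)/2}/\epsilon$, as required. If $B\ge H\log_2A$, then $A^{(H-1)/B}\le2$ and $F\le3SA/\epsilon^2$. ∎

## C Proof of Corollary 5.1

The tail bounds on $\mu$ do not involve the reward. It suffices to establish (14) for all rewards at once. A deterministic reward shifts all the $Y_k$ at a given $(h,s,a)$ equally, so it does not affect $\bar Y-\bar Q$, $v$ or $\hat v$. We therefore need (14) for the samples $V(s')$, uniformly over $V\in[0,H]^S$.

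The grid $\{0,H/N,\dots,H\}^S$ has $(N+1)^S$ points. With $\zeta=\iota+S\ln(N+1)$, the inequalities (13) hold for all grid points and all $(h,s,a)$, except with probability $\delta_0/2$.

Rounding $V$ to the grid moves each coordinate by at most $H/N\le H/m$. This changes each of $\bar Y$, $\bar Q$ and $\sqrt v$ by at most $H/m$, and changes $\sqrt{\hat v}$ by at most $\sqrt2H/m$. Hence, for every $V$,
$$|\bar Y-\bar Q|\le2\sqrt{\frac{\hat v\zeta}m}+(6+2+2\sqrt2)\frac{H\zeta}m\le\mathrm{pen}.$$
The same perturbation bounds preserve the upper bound on $\mathrm{pen}$ in (14), with a larger constant.

The conclusion of Lemma 4.7 thus holds for all rewards simultaneously, with $\zeta\le2S\iota$. Substitute the tails from Proposition 4.6 and Appendix A.9. The term $H\alpha\zeta$ requires $\tilde O(H^2S^2A/\epsilon)$ episodes, which is at most $\tilde O(H^3S^2A/\epsilon^2)$ because $\epsilon\le H$. The other two terms give the stated bounds. ∎
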